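# Nearly Memory-Optimal Online Sparse Regression under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Online sparse regression asks a learner to predict a stream of labels nearly as well as the best $s$-sparse linear function of $d$ features. Regret $O(s\log(dT))$ over $T$ rounds is attainable on every bounded sequence, but the known algorithms keep either the past examples or a $d\times d$ Gram matrix. We determine the memory that this guarantee requires, up to one logarithmic factor. Our algorithm, sketch-normalized aggregation (SNA), stores the linear part of the regret exactly and divides it by the norm of a small random sketch of the quadratic part. It has regret $O(s\log(dT))$ with $O(sd\log^2(dT))$ bits, for arbitrary bounded features and labels, even if the adversary can read its memory. Conversely, for $T\ge(2s)^7$, every $M$-bit learner has regret $\Omega(s\log T\cdot\min\{s,\,1+sd\log T/M\})$. We also show that $\widetilde\Theta(sd)$ bits are necessary and sufficient to attain the minimax prediction rate in one pass over an arbitrary fixed design.

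## 1 Introduction

Sparsity makes it possible to learn from far fewer examples than features. In online linear regression, a learner can compete with every $s$-sparse predictor at a total cost of order $s\log(dT)$, without any assumption on how the features are correlated or how the labels are produced. A learner that cannot revisit its data must also summarize the past. The usual summary, the Gram matrix, has $d^2$ entries, so it is most expensive exactly when sparsity is most useful.

The classical algorithms lie at two extremes. Exponentiated gradient stores $O(d)$ numbers and has regret of order $\sqrt{T\log d}$ (Kivinen and Warmuth, 1997). The forecaster of Vovk (2001) and Azoury and Warmuth (2001) stores the Gram matrix and has regret of order $d\log T$. Gerchinovitz (2013) obtained regret of order $s\log(dT)$ by exponential weighting with a sparsity prior. His weights are computed from the whole history, and variants for bounded comparators can be computed from the Gram matrix.

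Other work reduces memory by restricting the data. Agarwal et al. (2012), Steinhardt et al. (2014) and Gaillard and Wintenberger (2017) obtain fast sparse rates with nearly linear memory under stochastic and curvature assumptions. Luo et al. (2016) sketch the online Newton step, which preserves logarithmic regret when the features are close to low rank. Table 1 compares the guarantees closest to ours.

**Table 1.** Online regression with bounded data and comparators of bounded $\ell_1$ norm.

| Work | Arbitrary features and labels | Regret $s\cdot\mathrm{polylog}(dT)$ | Numbers stored |
|---|:-:|:-:|:-:|
| Kivinen and Warmuth (1997) | ✓ | × | $d$ |
| Vovk (2001); Azoury and Warmuth (2001) | ✓ | × | $d^2$ |
| Gerchinovitz (2013) and variants | ✓ | ✓ | $\min\{Td,d^2\}$ |
| Steinhardt et al. (2014) | × | ✓ | $d$ |
| Luo et al. (2016) | ✓ | × | $d\times$ sketch size |
| **SNA** | ✓ | ✓ | $sd\log(dT)$ |

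General memory bounds do not resolve the gap. With $n$ unstructured experts and $M$ bits, the optimal regret is about $\sqrt{nT/M}$ (Srinivas et al., 2022; Peng and Rubinstein, 2023), and here $n\ge\binom ds$. The lower bound of Steinhardt and Duchi (2015) for sparse regression stops at about $d$ bits. The quadratic lower bounds of Dagan et al. (2019) and Sharan et al. (2019) concern dense problems. For $T\ge d$, we know of no earlier algorithm with polylogarithmic regret and $o(d^2)$ memory on arbitrary sequences, even when $s=2$.

There are three obstacles.

*First, a sketch of the loss is too coarse.* About $s\log(d/s)/\epsilon^2$ random rows preserve all sparse least-squares objectives to relative error $\epsilon$ (Mai et al., 2023). The loss is of order $T$, so logarithmic regret would require $\epsilon$ to be nearly $1/T$.

*Second, a sketch fluctuates.* Proofs of logarithmic regret pay for each round with the curvature added in that round. Sketched curvature can decrease, and its random increments can be much larger than the true ones.

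*Third, forgetting once is cheap.* A learner that loses $s$ coefficients can relearn them at cost $O(s\log T)$. A lower bound must force this cost many times against one fixed comparator.

This leaves the following problem.

> *How much memory does optimal sparse regression require when nothing is assumed about the design?*

We show that the answer is $sd$, up to logarithmic factors.

- **Optimal regret from a small state.** SNA competes with any $N$ linear predictors with regret $O(\log(NT))$ while storing $O(d\log(NT))$ numbers. For sparse predictors this gives regret $O(s\log(dT))$ with $O(sd\log^2(dT))$ bits.
- **Minimax estimation in one pass.** For every fixed design, presented in any order, $\widetilde O(sd)$ bits give the rate $\sigma^2s\log(ed/s)$ of offline best-subset selection.
- **Matching lower bounds.** For large enough $s$ and $T$, regret $O(s\log T)$ requires $\Omega(sd\log T)$ bits. Minimax estimation requires $\Omega(sd)$ bits.

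These results concern memory. Like other methods with assumption-free sparse regret, SNA takes time exponential in $s$.

## 2 Problem Setup and Evaluation

**Data and online protocol.** In round $t=1,\dots,T$, with $T\ge2$, the learner receives $x_t\in[-1,1]^d$, predicts $\hat y_t$, and receives $y_t\in[-1,1]$. In our regret upper bound, the adversary may see the learner's memory and all its past random choices. It may also see $\hat y_t$ before choosing $y_t$. Our lower bounds use sequences generated in advance.

**Memory.** An $M$-bit learner carries one of at most $2^M$ states from each round to the next. The lower bounds allow arbitrary time-dependent computation and free access to a random seed. Our algorithms use only fresh random bits, and for sparse classes their memory bounds include working space.

**Performance measures.** For $\mathcal K\subset\mathbb R^d$, let
$$
\mathrm{Reg}_t(\mathcal K)=\sum_{\tau\le t}(\hat y_\tau-y_\tau)^2-\inf_{u\in\mathcal K}\sum_{\tau\le t}(x_\tau^\top u-y_\tau)^2 .
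$$
The main class is $\mathcal K_{s,B}=\{u:\|u\|_0\le s,\ \|u\|_1\le B\}$. When the labels follow a linear model with coefficient $\beta^\star$, we also measure the prediction error $\|X(\hat\beta-\beta^\star)\|^2$, where $X$ has rows $x_t^\top$. Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants.

## 3 Sketch-Normalized Aggregation

### 3.1 From Exact to Sketched Curvature

Take any numbers $p_1,\dots,p_t$, called *centers*, and put $v_\tau(u)=p_\tau-x_\tau^\top u$. Expanding the square gives
$$
\sum_{\tau\le t}\big\{(p_\tau-y_\tau)^2-(x_\tau^\top u-y_\tau)^2\big\}
=2\sum_{\tau\le t}(p_\tau-y_\tau)v_\tau(u)-Q_t(u),
\qquad Q_t(u)=\sum_{\tau\le t}v_\tau(u)^2. \tag{1}
$$
We call the first sum on the right the *score* and $Q_t$ the *curvature*. The score is affine in $u$ and takes $d+1$ numbers to store. The curvature takes order $d^2$. Guo et al. (2026) store the score and curvature of the squared loss exactly and impose sparsity only when computing an estimate. We use the same separation, but keep only the score exact.

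If the score is at most of order $\sqrt{kQ_t(u)}$, then (1) is $O(k)$. This is how second-order bounds give fast rates (Gaillard et al., 2014; Koolen and van Erven, 2015), and it involves $Q_t$ only up to a constant factor. The score cannot be approximated so coarsely, as the following instance of an observation of Pilanci and Wainwright (2016) shows.

**Example 1 (Sketching the whole loss).** Let $d=1$ and $x_\tau=1$, and let the labels be independent fair signs with sample mean $\bar y$. Apply a Gaussian sketch with $k>2$ rows to the first $t$ examples and solve least squares. Given the labels, the solution has mean $\bar y$ and variance $\sum_\tau(y_\tau-\bar y)^2/\{t(k-2)\}$. Its expected excess risk is therefore at least $(t-1)/\{t(k-2)\}$, which does not vanish as $t$ grows.

We sketch the curvature by $z_t(u)=\sum_{\tau\le t}v_\tau(u)\xi_\tau$, where the $\xi_\tau$ are independent and uniform on $\{\pm1\}^k$. Its norm is not monotone in $t$. However, its high negative moments behave as though every step added half of the expected amount to the squared norm.

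**Lemma 1 (Negative moments of a sketch update).** *Let $m\ge4$, $k=8m$, $z\in\mathbb R^k\setminus\{0\}$ and $v\in\mathbb R$, and let $\xi$ be uniform on $\{\pm1\}^k$. There is an event $E$ with $\mathbb P(E^c)\le e^{-m}$, on which $z+v\xi\ne0$, such that*
$$
\mathbb E\big[\|z+v\xi\|^{-m}\mathbf 1_E\big]\le\big(\|z\|^2+kv^2/2\big)^{-m/2}.
$$

Appendix A.1 contains the proof. Because the lemma holds for every $z$ and $v$, it applies under adaptive adversaries. We combine it with a polynomial potential (Cesa-Bianchi and Lugosi, 2003) in the ratio of score to sketch norm. Storing a randomly signed sum beside the true gradient sum is an idea of Foster et al. (2017). Here many signed sums normalize the score of each comparator separately.

### 3.2 The Algorithm

**Parameters and rounding.** Fix a class $\mathcal K\subset\{u:\|u\|_1\le B\}$, a confidence level $\delta\in(0,1/2]$, and powers of two $\gamma\le1$ and $Y\ge\gamma$. Let $\mathcal G=\gamma\mathbb Z\cap[-1,1]$.

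Write $\tilde x_t$ and $\tilde u$ for the vectors obtained by rounding each coordinate toward zero to a multiple of $\gamma$. Write $\tilde y_t$ for a nearest point of $\mathcal G$ to $y_t$. Put $U=\{\tilde u:u\in\mathcal K\}$, take any $N\ge|U|$, and set
$$
m=\lceil\log_2(6NT/\delta)\rceil,\qquad k=8m .
$$
For $\mathcal K_{s,B}$ we take $N=(ed/s)^s(2B/\gamma+1)^s$. From now on, $v_t(u)=p_t-\tilde x_t^\top u$, and $Q_t$ and $z_t$ are defined from these values.

**Stored state.** Let $r_t=(p_t-\tilde y_t)/Y$ and $R_t(u)=\sum_{\tau\le t}r_\tau v_\tau(u)$. SNA stores the $(k+1)\times(d+1)$ matrix
$$
W_t=\sum_{\tau\le t}\begin{pmatrix}r_\tau\\ \xi_\tau\end{pmatrix}\big(p_\tau,\,-\tilde x_\tau^\top\big),
\qquad\text{so that}\qquad
W_t\begin{pmatrix}1\\u\end{pmatrix}=\begin{pmatrix}R_t(u)\\ z_t(u)\end{pmatrix}. \tag{2}
$$

**Prediction.** For $z\ne0$, define
$$
F(R,z)=\min\Big\{1,\Big(\frac{R_+}{5\|z\|}\Big)^m\Big\},
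$$
and set $F(R,0)=\mathbf 1\{R>0\}$. Call $(R,z)$ *active* if $\frac52\|z\|\le R<5\|z\|$. Let $\mathcal A_t$ be the set of $u\in U$ for which $(R_{t-1}(u),z_{t-1}(u))$ is active. With $\psi$ the projection onto $[-\frac12,\frac12]$, put
$$
g_t(p)=\sum_{u\in\mathcal A_t}F\big(R_{t-1}(u),z_{t-1}(u)\big)\,
\psi\Big(\frac{m(p-\tilde x_t^\top u)}{R_{t-1}(u)}\Big). \tag{3}
$$
This function is nondecreasing, and its roots are weighted Huber means of the active comparators' predictions. Let $\hat g_t$ be obtained by computing each summand deterministically to accuracy $2^{-m}$.

**Algorithm 1: Sketch-normalized aggregation (SNA).** Start from $W_0=0$. For $t=1,\dots,T$:

1. **Predict.** Output the largest $\hat y_t\in\mathcal G$ with $\hat g_t(\hat y_t)\le0$, or $\hat y_t=-1$ if there is none.
2. **Choose the center.** After seeing $y_t$, let $p_t$ be the projection of $\hat y_t+\gamma\mathbf 1\{\tilde y_t>\hat y_t\}$ onto $[\tilde y_t-Y,\tilde y_t+Y]$.
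3. **Update.** Draw a fresh $\xi_t$, form $W_t$ by (2), and discard $\xi_t$.

The weights in (3) are recomputed from $W_{t-1}$ one at a time and are never stored.

**Proposition 1 (Curvature dominates the score).** *Against any adversary, with probability at least $1-\delta$, for all $t\le T$ and $u\in U$,*
$$
\sum_{\tau\le t}(p_\tau-\tilde y_\tau)v_\tau(u)\le\tfrac14Q_t(u)+350\,Y^2k .
$$

**Theorem 1 (Logarithmic regret with a small state).** *Let $B\ge1$ and $Y=2$, and let $\gamma$ be the largest power of two not exceeding $1/(dB^2T)$. The state of SNA occupies $O(d\log(NT/\delta)\log(dBT))$ bits. Against any adversary, with probability at least $1-\delta$,*
$$
\max_{t\le T}\mathrm{Reg}_t(\mathcal K)\le C\log(NT/\delta).
$$
*In particular, for $\mathcal K_{s,B}$ and $\delta=1/T$, SNA has regret $O(s\log(dBT))$ and uses $O(sd\log^2(dBT))$ bits in total. Its time per round is $(dBT)^{O(s)}$.*

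The proofs are in Appendices A.3 and A.4. The dependence on $B$ is logarithmic, although the comparators' predictions can be as large as $B$.

### 3.3 Consequences for Stochastic Problems

**Corollary 1 (Agnostic learning and contextual bandits).** *Let $B\ge1$. Each of the following is possible while carrying $O(sd\log^2(dBT))$ bits between rounds.*

*(a) From $T$ independent examples with any distribution on $[-1,1]^d\times[-1,1]$, one pass produces a predictor whose expected excess risk over $\mathcal K_{s,B}$ is $O(s\log(dBT)/T)$.*

*(b) Consider a $K$-armed contextual bandit with adversarial features $x_{t,a}\in[-1,1]^d$, losses in $[0,1]$, and mean losses $x_{t,a}^\top\beta^\star$ for some $\beta^\star\in\mathcal K_{s,B}$. Regret $O(\sqrt{KTs\log(dBT)})$ is attainable with probability at least $1-2/T$.*

See Appendix A.5. Neither part assumes anything about the feature covariance.

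## 4 One-Pass Estimation under Arbitrary Fixed Designs

### 4.1 Design and Noise Condition

We now ask for a single sparse vector that fits the whole history, with an error proportional to the noise variance.

**Condition 1 (Sparse linear model).** The vectors $x_1,\dots,x_T\in[-1,1]^d$ are deterministic, and $y_t=x_t^\top\beta^\star+\varepsilon_t$ with $\beta^\star\in\mathcal K_{s,B}$. The errors are independent and satisfy $\mathbb Ee^{\lambda\varepsilon_t}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The values $s$, $B$, $T$ and $\sigma>0$ are known.

The labels need not be bounded here. The design may be singular and may change arbitrarily along the stream.

### 4.2 Estimation from the Stored State

Rescale the labels and run SNA with $Y$ of order $\sigma\sqrt{\log(2T/\delta)}$, as specified in Appendix B. Alongside it, maintain a second sketch $z'_t(u)=\sum_{\tau\le t}v_\tau(u)\xi'_\tau$, with independent signs and $k'=\lceil C_0k\log(2T/\delta)\rceil$ rows for a large constant $C_0$. Output
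$$
\hat\beta\in\arg\min_{u\in U}\Big\{\frac{\|z'_T(u)\|^2}{k'}-2YR_T(u)\Big\}. \tag{4}
$$
By (1), this is least squares on the rounded data with the curvature replaced by its sketch.

**Theorem 2 (Minimax rate in one pass).** *Under Condition 1, let $\Lambda=\log\{dT(2+B/\sigma)/\delta\}$. The estimator (4) is $s$-sparse and is computed in one pass with $O(sd\Lambda^3)$ bits. With probability at least $1-5\delta$,*
$$
\|X(\hat\beta-\beta^\star)\|^2\le C\sigma^2\{s\log(ed/s)+\log(1/\delta)\}.
$$

Appendix B contains the proof.

**Rate interpretation.** This is the rate of offline best-subset selection, which is minimax optimal over designs (Raskutti et al., 2011). The estimator is one Hessian-sketch step in the sense of Pilanci and Wainwright (2016). Their method obtains an accurate center through repeated passes. Here the online centers are already accurate enough, so one pass suffices.

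## 5 Memory Lower Bounds

**Theorem 3 (The product $sd$ is necessary).** *Consider any randomized $M$-bit learner, with $M\ge1$.*

*(a) If $2\le s\le d$ and $T\ge(2s)^7$, there is a fixed sequence on which*
$$
\mathbb E\,\mathrm{Reg}_T(\mathcal K_{s,1})\ge c\,s\log T\cdot\min\Big\{s,\ 1+\frac{sd\log T}{M}\Big\}.
$$

*(b) Suppose $s\ge2$, $T\ge d\ge2s$ and $M\le sd/8$. For every $\sigma>0$, there is an instance of Condition 1 with $B=1$ on which the learner's output $\hat\beta\in\mathbb R^d$ satisfies $\|X(\hat\beta-\beta^\star)\|^2\ge1/(160s^2d)$ with probability at least $1/20$.*

The proof is in Appendix C.

By part (a), a regret guarantee of $\kappa s\log T$ with $\kappa<cs$ forces $M\ge c\,sd\log T/\kappa$. Suppose that $d\le T^{O(1)}$, $T\ge(2s)^7$, and $s$ exceeds a sufficiently large constant. Then SNA has the optimal regret order $s\log T$, and the least memory that attains this order lies between $\Omega(sd\log T)$ and $O(sd\log^2T)$ bits.

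For part (b), take $T=d$, $\sigma=d^{-3}$ and a small constant $\delta$. Theorem 2 gives error $O(sd^{-6}\log d)$ with $O(sd\log^3d)$ bits. With $sd/8$ bits, the error is larger by a factor polynomial in $d$.

## 6 Conclusion

Optimal sparse regression on arbitrary streams takes $\widetilde\Theta(sd)$ bits. An exact score and a coarse sketch of the curvature suffice both for adversarial prediction and for fixed-design estimation. Our bounds for regret leave one logarithmic factor in memory. They also do not determine the best regret when the memory is far below $sd$.

## References

- A. Agarwal, S. Negahban, M. Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. NeurIPS, 2012.
- K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- N. Cesa-Bianchi, G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 2003.
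- K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. STOC, 2009.
- Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
- D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- D. Foster, A. Rakhlin, K. Sridharan. ZigZag: a new approach to adaptive online learning. COLT, 2017.
- P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. COLT, 2014.
- P. Gaillard, O. Wintenberger. Sparse accelerated exponential weights. AISTATS, 2017.
- S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. *JMLR*, 2013.
- J. Guo, R. Li, L. Xue. Score-preserving continual Lasso under task shift. arXiv:2610.32708, 2026.
- D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 1997.
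- J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.
- W. Koolen, T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.
- H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford. Efficient second order online learning by sketching. NeurIPS, 2016.
- T. Mai, A. Munteanu, C. Musco, A. Rao, C. Schwiegelshohn, D. Woodruff. Optimal sketching bounds for sparse linear regression. AISTATS, 2023.
- B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.
- M. Pilanci, M. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.
- G. Raskutti, M. Wainwright, B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 2011.
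- V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
- V. Srinivas, D. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. STOC, 2022.
- J. Steinhardt, J. Duchi. Minimax rates for memory-bounded sparse linear regression. COLT, 2015.
- J. Steinhardt, S. Wager, P. Liang. The statistics of streaming sparse regression. arXiv:1412.4182, 2014.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.

## Appendix A. Proofs for Sketch-Normalized Aggregation

We use Ville's inequality: a nonnegative supermartingale that starts at $a$ ever reaches $b>0$ with probability at most $a/b$.

### A.1 Negative moments

*Proof of Lemma 1.* The case $v=0$ is immediate. Otherwise, by homogeneity, assume $\|z\|=1$. Put
$$
\theta=\frac{kv^2}{1+kv^2},\qquad h=\frac{2v\langle z,\xi\rangle}{1+kv^2},
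\qquad\text{so that}\qquad \|z+v\xi\|^2=(1+kv^2)(1+h).
$$
We have $\mathbb Ee^{\lambda h}\le e^{\lambda^2\nu^2/2}$ for all $\lambda$, where
$$
\nu^2=\frac{4v^2}{(1+kv^2)^2}=\frac{4\theta(1-\theta)}k\le\min\Big\{\frac1k,\frac{4\theta}k\Big\}.
$$
Let $E=\{h\ge-1/2\}$. Then $\mathbb P(E^c)\le e^{-1/(8\nu^2)}\le e^{-m}$.

Integrating the bound on $\mathbb Ee^{\lambda h}$ over $\lambda\sim\mathcal N(0,2m)$ gives
$$
\mathbb Ee^{mh^2}\le(1-2m\nu^2)^{-1/2}\le e^{2m\nu^2},
$$
since $2m\nu^2\le1/4$. On $E$ we have $\log(1+h)\ge h-h^2$. By Cauchy–Schwarz,
$$
\mathbb E\big[(1+h)^{-m/2}\mathbf 1_E\big]
\le\big(\mathbb Ee^{-mh}\,\mathbb Ee^{mh^2}\big)^{1/2}
\le e^{m^2\nu^2/4+m\nu^2}
\le e^{(m^2+4m)\theta/k}\le e^{m\theta/4}.
$$
The last step uses $m\ge4$ and $k=8m$. Finally, $e^{m\theta/4}\le(1-\theta/2)^{-m/2}$ and $(1-\theta/2)(1+kv^2)=1+kv^2/2$. ∎

### A.2 One step of the potential

**Lemma 2 (One-step inequality).** *Let $R,v\in\mathbb R$, $z\in\mathbb R^k$ and $|r|\le1$. Put $G=F(R,z)\psi(mv/R)$ if $(R,z)$ is active, and $G=0$ otherwise. Then*
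$$
\mathbb E\,F(R+rv,z+v\xi)\le F(R,z)+rG+2^{1-m}.
$$

*Proof.* Suppose first that $(R,z)$ is active, and let $a=mv/R$. Then
$$
\frac{kv^2}{2\|z\|^2}=\frac{4a^2R^2}{m\|z\|^2}\ge\frac{25a^2}m .
$$
Apply Lemma 1 on $E$, and use $F\le1$ on $E^c$. This gives
$$
\mathbb E\,F(R+rv,z+v\xi)\le F(R,z)\,D+e^{-m},
\qquad D=\frac{(1+ra/m)_+^m}{(1+25a^2/m)^{m/2}}. \tag{5}
$$
We claim that $D\le1+r\psi(a)$.

If $|a|\le1/2$, the numerator is at most
$$
e^{ra}\le1+ra+a^2\le(1+ra)(1+2a^2).
$$
The denominator is at least $1+25a^2/2$ by Bernoulli's inequality, so the claim holds.

If $|a|>1/2$, then $(1+|a|/m)^2\le1+5a^2/m$. The ratio $(1+5x)/(1+25x)$ decreases for $x\ge0$. Hence
$$
D\le\Big(\frac{1+5/(4m)}{1+25/(4m)}\Big)^{m/2}\le\frac{e^{5/8}}{1+25/8}<\frac12\le1+r\psi(a).
$$
This proves the lemma for active pairs. There are three inactive cases.

- If $F(R,z)=1$, the inequality follows from $F\le1$.
- If $z\ne0$ and $R<\frac52\|z\|$, replace $R$ by $\frac52\|z\|$. This cannot decrease the left side. The new pair is active and has $F=2^{-m}$, so (5) bounds the left side by $\frac32 2^{-m}+e^{-m}\le2^{1-m}$.
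- If $z=0$ and $R\le0$, the left side is at most $(5\sqrt k)^{-m}$. ∎

### A.3 Proof of Proposition 1

**Step 1 (The center has the right sign).** Put $\epsilon=N2^{-m}$, so that $|\hat g_t-g_t|\le\epsilon$. By construction, $p_t\in\mathcal G$ and $|r_t|\le1$. We claim that
$$
r_tg_t(p_t)\le\epsilon. \tag{6}
$$

- If $\tilde y_t=\hat y_t$, then $r_t=0$.
- If $\tilde y_t>\hat y_t$, then $\hat y_t<p_t\le\tilde y_t$. Hence $r_t\le0$. Also $\hat g_t(p_t)>0$ by the choice of $\hat y_t$, so $g_t(p_t)\ge-\epsilon$.
- If $\tilde y_t<\hat y_t$, then $\hat y_t>-1$, so $\hat g_t(\hat y_t)\le0$. Since $\tilde y_t\le p_t\le\hat y_t$, we have $r_t\ge0$ and $g_t(p_t)\le g_t(\hat y_t)\le\epsilon$.

**Step 2 (The potential stays below one).** Let $\Phi_t=\sum_{u\in U}F(R_t(u),z_t(u))$, so $\Phi_0=0$. Let $\mathcal F_t$ contain everything determined before $\xi_t$ is drawn, including $x_t$, $y_t$ and $p_t$. Summing Lemma 2 over $u$ and using (6) gives
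$$
\mathbb E[\Phi_t\mid\mathcal F_t]\le\Phi_{t-1}+r_tg_t(p_t)+2\epsilon\le\Phi_{t-1}+3\epsilon .
$$
Thus $\Phi_t+3\epsilon(T-t)$ is a nonnegative supermartingale that starts at $3\epsilon T\le\delta/2$. With probability at least $1-\delta/2$, we have $\Phi_t<1$ for all $t\le T$. On that event,
$$
R_t(u)\le5\|z_t(u)\|\qquad\text{for all }t\le T,\ u\in U. \tag{7}
$$

**Step 3 (The sketch is not too large).** Fix $u\in U$, a unit vector $e\in\mathbb R^k$, and $\lambda=1/(20Y)$. Since $v_t(u)$ is $\mathcal F_t$-measurable, the process
$$
\exp\{\lambda\langle e,z_t(u)\rangle-\lambda^2Q_t(u)/2\}
$$
is a supermartingale. Take a $\frac12$-net of the unit sphere with at most $5^k$ points. The norm of any vector is at most twice its largest inner product with this net.

Apply Ville's inequality and a union bound over the net and $U$. With probability at least $1-\delta/2$, for all $t\le T$ and $u\in U$,
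$$
\|z_t(u)\|\le\lambda Q_t(u)+\frac2\lambda\{k\log5+\log(2N/\delta)\}\le\frac{Q_t(u)}{20Y}+70\,Yk. \tag{8}
$$
Here we used $\log(2N/\delta)\le k/8$ and $\log5+\frac18\le\frac74$. Combining (7) and (8) gives $YR_t(u)\le Q_t(u)/4+350Y^2k$. ∎

### A.4 Proof of Theorem 1

**Regret.** Apply (1) to the rounded data. On the event of Proposition 1, for all $t\le T$ and $u\in\mathcal K$,
$$
\sum_{\tau\le t}\big\{(p_\tau-\tilde y_\tau)^2-(\tilde x_\tau^\top\tilde u-\tilde y_\tau)^2\big\}\le700Y^2k=2800k .
$$
Since $Y=2$, the projection in Algorithm 1 has no effect, and $|p_\tau-\hat y_\tau|\le\gamma$. The learner's loss in one round therefore differs from $(p_\tau-\tilde y_\tau)^2$ by at most $8\gamma$.

The comparator's rounded and unrounded residuals differ by at most $\gamma(B+d+1)\le3dB\gamma$, and each is at most $2B$ in absolute value. Its loss in one round thus changes by at most $12dB^2\gamma$. By the choice of $\gamma$, $\mathrm{Reg}_t(\mathcal K)\le2800k+20$.

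**Memory and time.** Each entry of $W_t$ is an integer multiple of $\gamma^2/2$ and has absolute value at most $T$. The state is therefore stored exactly in $O(kd\log(T/\gamma))$ bits.

For $\mathcal K_{s,B}$, we have $\log N=O(s\log(dBT))$, and a counter of this length enumerates $U$. For each $u$, the values $R_{t-1}(u)$ and $\|z_{t-1}(u)\|^2$ are computed exactly from $W_{t-1}$. A summand of (3) to accuracy $2^{-m}$, and the running sum, need $O(m+\log(dBT))$ bits. Scanning $\mathcal G\times U$ thus fits within the stated space and, for $\delta=1/T$, takes time $(dBT)^{O(s)}$. ∎

### A.5 Proof of Corollary 1

For (a), run SNA with $\delta=1/T$. The learner's loss is at most $4$ per round, so the failure event adds at most $4$ to the expected regret. Draw $\tau$ uniformly from $\{1,\dots,T\}$ and output the prediction rule determined by $W_{\tau-1}$. Since $(x_t,y_t)$ is independent of $W_{t-1}$, its expected excess risk is at most the expected regret divided by $T$.

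For (b), we use Theorem 1 of Foster and Rakhlin (2020). It assumes an online regression oracle with square-loss regret at most $\rho$ on every sequence, relative to a class containing the mean-loss function. Their algorithm SquareCB then has regret $O(\sqrt{KT\rho}+\sqrt{KT\log(2/\delta)})$ with probability at least $1-\delta$. It carries only the oracle's state between rounds.

Use SNA with $\delta=1/T$ as the oracle, projecting its predictions onto $[0,1]$. For the analysis only, consider a modified oracle. If its regret ever exceeds the bound of Theorem 1, it switches to exponential weights over the clipped predictors in $U$. The modified oracle has $\rho=O(s\log(dBT))$ on every sequence and for every choice of signs. It coincides with the SNA oracle with probability at least $1-1/T$. A union bound proves the claim. ∎

## Appendix B. Proof of Theorem 2

**Step 1 (Scaling and rounding).** Let $\sigma_0=\sigma\sqrt{2\log(2T/\delta)}$. Divide the labels, $\beta^\star$, $B$ and $\sigma$ by $B+\sigma_0$, and undo this scaling on output. We may then assume $B+\sigma_0=1$. Let $Y$ be the power of two in $[8\sigma_0,16\sigma_0)$, and let $\gamma$ be the largest power of two not exceeding $\sigma/(3sT)$.

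With these choices, $k=O(s\Lambda)$, $k'=O(s\Lambda^2)$, and every stored entry has $O(\Lambda)$ bits. The second sketch is stored as a matrix, as in (2), and (4) is minimized by enumeration. This proves the memory bound.

Let $u^\star\in U$ be the rounding of $\beta^\star$, and put $\tilde\varepsilon_t=\tilde y_t-\tilde x_t^\top u^\star$. With probability at least $1-\delta$, every $|\varepsilon_t|$ is at most $\sigma_0$. On this event, $|y_t|\le1$ and
$$
|\tilde\varepsilon_t-\varepsilon_t|\le\gamma(1+B+s)\le\sigma/T,\qquad|\tilde\varepsilon_t|\le Y/4. \tag{9}
$$

**Step 2 (The centers are accurate).** Write $v_t=v_t(u^\star)$ and $Q=\sum_tv_t^2$. Since $p_t-\tilde y_t=v_t-\tilde\varepsilon_t$, Proposition 1 gives, with probability at least $1-\delta$,
$$
\tfrac34Q\le\sum_t\tilde\varepsilon_tv_t+350Y^2k. \tag{10}
$$
Let $v_t^0=\hat y_t-\tilde x_t^\top u^\star$, which is determined before $\varepsilon_t$ is drawn. Put $I=\{t:|v_t^0|\le3Y/4\}$.

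Suppose $t\notin I$. If the projection in Algorithm 1 has no effect, then $|v_t|\ge3Y/4-\gamma$. Otherwise $|p_t-\tilde y_t|=Y$, and $|v_t|\ge3Y/4$. In both cases $|v_t|\ge Y/2\ge2|\tilde\varepsilon_t|$, so $\tilde\varepsilon_tv_t\le v_t^2/2$.

Suppose $t\in I$. Then $|\hat y_t-\tilde y_t|\le Y$, so the projection has no effect and $|v_t-v_t^0|\le\gamma$. By (9),
$$
|\tilde\varepsilon_tv_t-\varepsilon_tv_t^0|\le\sigma Y/T .
$$
Membership in $I$ is determined before $\varepsilon_t$ is drawn. The exponential supermartingale with parameter $1/(2\sigma^2)$ therefore gives, with probability at least $1-\delta$,
$$
\sum_{t\in I}\varepsilon_tv_t^0\le\tfrac14\sum_{t\in I}(v_t^0)^2+2\sigma^2\log(1/\delta).
$$
Using $(v_t^0)^2\le2v_t^2+2\gamma^2$ on $I$ and adding both cases, we obtain
$$
\sum_t\tilde\varepsilon_tv_t\le\tfrac12Q+\tfrac12T\gamma^2+2\sigma^2\log(1/\delta)+\sigma Y\le\tfrac12Q+Y^2 .
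$$
Substitution in (10) yields
$$
Q\le CY^2k\le C\sigma^2k'. \tag{11}
$$

**Step 3 (The second sketch).** Let $\ell=s\log(ed/s)+\log(1/\delta)$, and note that $\ell\le k$. Let $\Pi$ be the $k'\times T$ matrix with columns $\xi'_t/\sqrt{k'}$. It is independent of the vector $v=(v_t)_{t\le T}$. For each $J\subset\{1,\dots,d\}$ of size $s$, let $V_J$ be the span of the columns of the rounded design $\tilde X$ indexed by $J\cup\operatorname{supp}(u^\star)$.

We use Theorem 4.6.1 of Vershynin (2018). For a fixed subspace of dimension $n$ and any $x\ge0$ with $n+x\le k'$, it gives, with probability at least $1-2e^{-x}$,
$$
|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|\le C\sqrt{(n+x)/k'}\,\|a\|\|b\|
$$
for all $a,b$ in that subspace.

Condition on $v$ and take a union bound over $J$. With probability at least $1-\delta$, this inequality holds on every $V_J+\operatorname{span}(v)$ with coefficient $\eta=C\sqrt{\ell/k'}$. A large enough $C_0$ ensures $\eta\le1/2$.

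The spaces $V_J$ are deterministic and have dimension at most $2s$. Take a union bound over $\frac12$-nets of their unit spheres. With probability at least $1-\delta$, the projection of $\varepsilon$ onto every $V_J$ has norm at most $C\sigma\sqrt\ell$. By (9), the same then holds for $\tilde\varepsilon$.

**Step 4 (The basic inequality).** Let $\Delta=\tilde X(\hat\beta-u^\star)$, which lies in some $V_J$. The vector $(v_t(\hat\beta))_{t\le T}$ equals $v-\Delta$. Comparing the objective (4) at $\hat\beta$ and at $u^\star$ gives
$$
\|\Pi\Delta\|^2\le2\langle\tilde\varepsilon,\Delta\rangle+2\{\langle\Pi v,\Pi\Delta\rangle-\langle v,\Delta\rangle\}.
$$
By Step 3 and (11),
$$
\tfrac12\|\Delta\|^2\le\big(C\sigma\sqrt\ell+2\eta\sqrt Q\big)\|\Delta\|\le C\sigma\sqrt\ell\,\|\Delta\| .
$$
Finally,
$$
\|X(\hat\beta-\beta^\star)\|\le\|\Delta\|+\sqrt T\,\gamma(2B+s)\le\|\Delta\|+\sigma .
$$
We used five events, each failing with probability at most $\delta$. ∎

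## Appendix C. Proof of Theorem 3

Both parts use the entropy argument for the one-way indexing problem, which is standard in streaming linear algebra (Clarkson and Woodruff, 2009). Part (a) also uses the relation between cumulative prediction risk and mutual information (Haussler and Opper, 1997). The instances are random and independent of the learner's seed. We may therefore fix the seed and average at the end. Entropies are in nats.

### C.1 Regret

**Step 1 (One comparator, many stages).** Set
$$
n=\lfloor s/2\rfloor,\qquad q=\Big\lfloor\frac{\sqrt T}{4s^3}\Big\rfloor,\qquad
L=\max\Big\{1,\min\Big\{n,\Big\lfloor\frac{nd\log_2q}{16M}\Big\rfloor\Big\}\Big\},\qquad
w=\Big\lfloor\frac d{2L}\Big\rfloor .
$$
Since $T\ge(2s)^7$, we have $q\ge\max\{2,T^{1/14}\}$. Also, $w\ge d/(4L)$ and $n+Lw\le d$. We use $n$ initial coordinates followed by $L$ blocks of width $w$. All other coordinates are zero.

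Independently for $l=1,\dots,L$, draw a uniform matrix $A_l\in\{0,\dots,q-1\}^{n\times w}$ and an independent uniform index $j_l\in\{1,\dots,w\}$. Let $a_l=A_le_{j_l}$ be the indexed column, and define
$$
u=\frac1{s^2}\Big(\frac1q\sum_{l=1}^La_l;\ -e_{j_1};\ \dots;\ -e_{j_L}\Big).
$$
Then $\|u\|_0\le n+L\le s$ and $\|u\|_1\le(nL+L)/s^2\le1/2$.

In stage $l=1,\dots,L$, for each $i\le n$, present the feature vector
$$
x_{l,i}=\big(e_i;\ \underbrace{0;\ \dots;\ 0}_{l\text{ blocks}};\ A_{l+1}^\top e_i/q;\ \dots;\ A_L^\top e_i/q\big)
$$
for $h=64s^4q^2$ consecutive rounds. Given the matrices and indices, the labels are independent signs with mean
$$
x_{l,i}^\top u=\frac1{s^2q}\sum_{l'\le l}a_{l'}(i)\in[0,\tfrac12]. \tag{12}
$$
The stages take $Lnh\le16s^6q^2\le T$ rounds. Fill any remaining rounds with $x_t=0$ and $y_t=0$. Writing $\mu_t=x_t^\top u$, the expected regret against $u$ equals $\sum_t\mathbb E(\hat y_t-\mu_t)^2$.

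**Step 2 (The state misses the next column).** Fix a stage $l$, and let $S$ be the state at its start. Let $Z$ consist of all $(A_{l'},j_{l'})$ with $l'\ne l$, and put $\Xi=(S,Z,j_l)$.

By (12), nothing shown before stage $l$ depends on $j_l$. Thus $j_l$ is independent of $(S,Z,A_l)$, and
$$
H(a_l\mid\Xi)=\frac1w\sum_{j=1}^wH(A_le_j\mid S,Z)\ge\frac{H(A_l\mid S,Z)}w\ge n\log q-\frac{M\log2}w .
$$
If $L\ge2$, the choice of $L$ gives $M\le nw\log_2q/4$. If $L=1$, the state $S$ is constant and $H(a_l\mid\Xi)=n\log q$. In both cases,
$$
H(a_l\mid\Xi)\ge\tfrac34n\log q. \tag{13}
$$

**Step 3 (The labels reveal that column).** Let $\mathbf y$ be the labels of stage $l$. Given $Z$, the possible means in (12) are spaced $1/(s^2q)$ apart. By Chebyshev's inequality, rounding the average of the $h$ labels of row $i$ recovers $a_l(i)$ with error probability at most $4s^4q^2/h=1/16$.

Let $H_2$ denote binary entropy. Fano's inequality gives
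$$
H(a_l\mid\Xi,\mathbf y)\le n\big\{H_2(\tfrac1{16})+\tfrac1{16}\log q\big\}\le\tfrac12n\log q .
$$
Together with (13), this shows that $I(a_l;\mathbf y\mid\Xi)\ge\frac14n\log q$.

**Step 4 (Information costs regret).** The features of stage $l$ are functions of $Z$. Each prediction in that stage is therefore a function of $\Xi$ and the earlier labels $\mathbf y_{<t}$ of the stage. Let $\bar\mu_t=\mathbb E[\mu_t\mid\Xi,\mathbf y_{<t}]\in[0,\frac12]$.

The Kullback–Leibler divergence between signs with means $\mu_t$ and $\bar\mu_t$ is at most their $\chi^2$ divergence, $(\mu_t-\bar\mu_t)^2/(1-\bar\mu_t^2)$. Hence
$$
\mathbb E(\hat y_t-\mu_t)^2\ge\mathbb E(\bar\mu_t-\mu_t)^2\ge\tfrac34I(a_l;y_t\mid\Xi,\mathbf y_{<t}).
$$
By the chain rule, each stage contributes at least $\frac3{16}n\log q$ to the expected regret. The total is at least $\frac3{16}Ln\log q$.

Since $n\ge s/3$ and $\log q\ge\frac1{14}\log T$, we have $L\ge c\min\{s,1+sd\log T/M\}$. Averaging gives a fixed sequence that satisfies part (a). ∎

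### C.2 Estimation

Let $n=s-1$ and $w=d-n$, so that $M\le sd/8\le nw/2$. Draw a uniform $A\in\{0,1\}^{n\times w}$ and an independent uniform $J\in\{1,\dots,w\}$. Use $\mathcal N(0,\sigma^2)$ noise, and set
$$
X=\begin{pmatrix}I_n&A\\0&I_w\end{pmatrix},\qquad
\beta^\star=\frac1s\begin{pmatrix}Ae_J\\-e_J\end{pmatrix}\in\mathcal K_{s,1}.
$$
Append zero rows if $T>d$.

The first $n$ labels are pure noise. If $S$ is the state after them, $J$ is thus independent of $(S,A)$. As in Step 2 above,
$$
\sum_{i\le n}H(A_{iJ}\mid S,J)\ge(n-M/w)\log2\ge\tfrac n2\log2 .
$$
The output $\hat\beta$ is a function of $S$, $J$ and independent noise. Guess $A_{iJ}$ by $\mathbf 1\{s\hat\beta_i\ge1/2\}$. We have $H_2(\frac1{10})<\frac12\log2$. By Fano's inequality and concavity of $H_2$, the expected fraction of wrong guesses is therefore at least $1/10$. So with probability at least $1/20$, at least $n/20$ guesses are wrong.

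Write $\hat\beta-\beta^\star=(\Delta_1;\Delta_2)$, with $\Delta_1\in\mathbb R^n$. Each wrong guess contributes at least $1/(4s^2)$ to $\|\Delta_1\|^2$. On the event above, $\|\Delta_1\|^2\ge n/(80s^2)\ge1/(160s)$. Moreover,
$$
\|\Delta_1\|\le\|\Delta_1+A\Delta_2\|+\sqrt{nw}\,\|\Delta_2\|\le\sqrt{1+nw}\,\|X(\hat\beta-\beta^\star)\| .
$$
Since $1+nw\le sd$, the prediction error is at least $1/(160s^2d)$. Averaging over $(A,J)$ gives a fixed instance that satisfies part (b). ∎
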